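# A SHORT PROOF OF THE GENERALIZED KUHN–TUCKER CONDITIONS FOR τ-TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein's generalized Kuhn–Tucker theorem, for Fréchet differentiable programs in Banach spaces, is derived from a single limit computation and the separation theorem for cones. Necessity is proved under his constraint qualification and continuity assumption, and sufficiency under his cone, continuity and pseudoconvexity assumptions. The proof needs only sequential continuity, and it allows his two weak\* closure hypotheses to be replaced by one strictly weaker hypothesis.

**1. Introduction.** Let $X$ and $Y$ be real Banach spaces, let $C\subset X$ and $B\subset Y$ be any sets, and let $f:X\to\mathbb R$ and $g:X\to Y$ have Fréchet derivatives at $\bar x$. We study the program

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in B,\ x\in C .
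$$

Multiplier rules for (P) in terms of tangent cones go back to Varaiya [8] and Guignard [5]; weak tangents were used by Gould and Tolle [4]. Borwein [2, Thm. 2] extended Guignard's necessary and sufficient conditions to tangents formed in topologies coarser than the norm. His proof, which follows her scheme, assembles four auxiliary results: a tangent cone inclusion, a first order condition for $f$, a Farkas lemma, and a formula for the dual of an intersection of cones.

This note proves the whole theorem with one auxiliary result, the tangent cone inclusion, whose proof is also shortened. Two changes make this possible. First, a minimum is treated as one more constraint, namely that $f$ maps the feasible set into $[f(\bar x),\infty)$. Second, we dualize the cone of functionals that admit a multiplier, rather than the cone of linearized feasible directions. The former is a sum, so its dual can be read off from the definition.

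The ingredients are classical. The inclusion is Proposition 6 of [2], which extends one in [5]. The bipolar computation is the usual route to the Farkas lemma; see Craven and Koliha [3]. Closure of the multiplier cone is studied by Kurcyusz [6], and hypothesis (β) below appears, for closed convex $B$ and $C$, in Börgens, Kanzow, Mehlitz and Wachsmuth [1, (4.2) and §5.3]. What is offered here is a more economical arrangement of these ideas, not a new principle. The comparison is with [2], which contains the only proof of the full statement that I know.

**2. Preliminaries.** The dual $X'$ carries the weak\* topology, and "closed" in $X'$ refers to it. In $X$ and $Y$, "closed" refers to the norm. Cones contain $0$. For $M\subset X$ and $N\subset X'$ put

$$
M^+=\{\varphi\in X':\varphi\ge0\text{ on }M\},\qquad
N^+=\{h\in X:\varphi(h)\ge 0\text{ for all }\varphi\in N\},
$$

and likewise in $Y$.

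We quote one result, the separation theorem: *if $M$ is a closed convex cone in a real locally convex space and $v\notin M$, then some continuous linear functional is nonnegative on $M$ and negative at $v$* [7, Thm. 3.4(b)]. The continuous linear functionals on $X'$ are the evaluations at points of $X$ [7, Thm. 3.10], so this says

$$
M^{++}=M\quad\text{for every closed convex cone } M \text{ in } X,\ Y\text{ or }X'. \tag{1}
$$

The following notions are those of [2].

DEFINITION 1. A locally convex Hausdorff topology on a Banach space will be called *admissible* if it is coarser than the norm topology and its convergent sequences are norm bounded.

The norm and weak topologies are admissible, as is the weak\* topology of the dual of a Banach space.

DEFINITION 2. Let $\tau$ be admissible and let $a$ lie in the closure of $S$. The *$\tau$-tangent cone* $T_\tau(S,a)$ is the set of $\tau$-limits of sequences $\lambda_n(x_n-a)$, where $\lambda_n\ge0$, $x_n\in S$ and $\|x_n-a\|\to0$. Its norm closed convex hull is the *$\tau$-pseudotangent cone* $P_\tau(S,a)$.

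DEFINITION 3. A set $S_1$ is *$\tau$-pseudoconvex with respect to $S_2$* at $a$ if $S_1-a\subset P_\tau(S_2,a)$. The function $f$ is *pseudoconvex over $S$* at $\bar x$ if $f(x)\ge f(\bar x)$ whenever $x\in S$ and $f'(\bar x)(x-\bar x)\ge0$.

**3. First order optimality conditions.** We begin with the only limit argument in the proof.

PROPOSITION 1. *Let $\tau$ and $\rho$ be admissible topologies on Banach spaces $X$ and $Z$, and let $\bar x$ lie in the closure of $S\subset X$. Suppose that $F:X\to Z$ maps $S$ into $D$ and has at $\bar x$ a Fréchet derivative $L$ which is sequentially $\tau$-$\rho$ continuous. Then*

$$
L\,P_\tau(S,\bar x)\subset P_\rho(D,F(\bar x)).
$$

*Proof.* Write $F(x)-F(\bar x)=L(x-\bar x)+\|x-\bar x\|\,e(x)$, where $e(x)\to0=e(\bar x)$ as $x\to\bar x$. Let $h$ be the $\tau$-limit of $h_n=\lambda_n(x_n-\bar x)$, as in Definition 2. Then

$$
\lambda_n\bigl(F(x_n)-F(\bar x)\bigr)=Lh_n+\|h_n\|\,e(x_n).
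$$

Since $\{h_n\}$ is bounded, the last term tends to $0$ in norm, so the right side is $\rho$-convergent to $Lh$. Also $F(x_n)\in D$ and $F(x_n)\to F(\bar x)$ in norm. Hence $Lh\in T_\rho(D,F(\bar x))$. The closed convex set $L^{-1}P_\rho(D,F(\bar x))$ therefore contains $T_\tau(S,\bar x)$, and so contains $P_\tau(S,\bar x)$. □

Now let $\Delta=g^{-1}(B)$, let $A=\Delta\cap C$ be the feasible set of (P), and let $\bar x\in A$. Fix admissible topologies $\tau_1$ on $X$ and $\tau_2$ on $Y$, and put

$$
Q=P_{\tau_2}(B,g(\bar x)),\qquad
K=\{h\in X: g'(\bar x)h\in Q\},\qquad
H=\{u\,g'(\bar x):u\in Q^+\}.
$$

Thus $K$ and $H$ are the cones $K(\tau_2)$ and $H(\tau_2)$ of [2].

THEOREM 1 (Generalized Kuhn–Tucker conditions). *Let $G\subset X$ be a closed convex cone, and consider the condition*

$$
f'(\bar x)-u\,g'(\bar x)\in G^+\quad\text{for some }u\in Q^+. \tag{2}
$$

(a) *Suppose that $f'(\bar x)$ is sequentially $\tau_1$-continuous, that $K\cap G\subset P_{\tau_1}(A,\bar x)$, and that either*

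- (α) *$H$ and $K^++G^+$ are closed, or*
- (β) *$H+G^+$ is closed.*

*If $\bar x$ minimizes* (P), *then* (2) *holds.*

(b) *Suppose that* (i) *$A-\bar x\subset G$,* (ii) *$g'(\bar x)$ is sequentially $\tau_1$-$\tau_2$ continuous,* (iii) *$A$ is $\tau_1$-pseudoconvex with respect to $\Delta$ at $\bar x$, and* (iv) *$f$ is pseudoconvex over $A$ at $\bar x$. If* (2) *holds, then $\bar x$ minimizes* (P).

Part (a) under (α), together with part (b), contains Theorem 2 of [2].

*Proof.* Condition (2) says that $f'(\bar x)$ belongs to the convex cone $W=H+G^+$. A vector $h$ lies in $H^+$ exactly when $g'(\bar x)h\in Q^{++}$, and $Q^{++}=Q$ by (1). Since $H$ and $G^+$ both contain $0$, we get

$$
H^+=K,\qquad W^+=H^+\cap G^{++}=K\cap G. \tag{3}
$$

(a) *Necessity:* The cone $W$ is closed, by assumption under (β), and because $H=H^{++}=K^+$ under (α). As $f$ maps $A$ into $[f(\bar x),\infty)$, whose pseudotangent cone at $f(\bar x)$ is $[0,\infty)$, Proposition 1 shows that $f'(\bar x)\ge0$ on $P_{\tau_1}(A,\bar x)$. This set contains $K\cap G=W^+$. Hence $f'(\bar x)\in W^{++}=W$.

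(b) *Sufficiency:* As $g$ maps $\Delta$ into $B$, Proposition 1 and (ii) give $P_{\tau_1}(\Delta,\bar x)\subset K$. By (i) and (iii), therefore,

$$
A-\bar x\subset K\cap G=W^+. \tag{4}
$$

Since $f'(\bar x)\in W$, it is nonnegative on $A-\bar x$, and (iv) gives $f(x)\ge f(\bar x)$ for all $x\in A$. □

*Remarks.* (i) The proof in [2] passes to the limit twice, for $g$ in Proposition 6 and for $f$ in Theorem 1. It sets aside $h=0$, arranges that $\lambda_n\to\infty$, and uses uniform convergence of difference quotients on bounded sets. Here one identity serves for both maps and all $\lambda_n\ge0$.

(ii) On the dual side, [2] proves a Farkas lemma (Proposition 7) and quotes the formula for the dual of an intersection (Proposition 1(ii)). The line (3), with (1), does the work of both, and it serves for necessity and sufficiency alike.

(iii) Sequential continuity is a useful relaxation. Every compact operator is sequentially continuous from the weak topology to the norm topology, whereas only operators of finite rank are continuous in that sense.

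(iv) A local minimum suffices in (a), because intersecting $A$ with a ball about $\bar x$ does not change $P_{\tau_1}(A,\bar x)$.

**4. On the closure hypothesis.** Nothing in this section is needed for Theorem 1. Its proof showed that (α) implies (β). The converse fails, even when the constraint qualification holds.

*Example 1.* Take $X=\mathbb R^2$, $Y=\mathbb R^3$, $\bar x=0$ and

$$
g(x)=(x_1,x_2,x_2),\qquad
B=\{y:y_3\ge(y_1^2+y_2^2)^{1/2}\},\qquad
C=G=\{x:x_1=0\}.
$$

Then $Q=Q^+=B$, and $K$, $A$ and $P_{\tau_1}(A,0)$ all equal the ray $\{0\}\times[0,\infty)$. A vector $u$ lies in $B$ exactly when $u_3\pm u_2\ge0$ and $u_1^2\le(u_3-u_2)(u_3+u_2)$. Hence

$$
H=\{(u_1,u_2+u_3):u\in B\}=\{(a,b):b>0\}\cup\{0\}.
$$

This cone is not closed, so (α) fails for every choice of $G$. For the $G$ above, however, $G^+=\mathbb R\times\{0\}$, and $H+G^+$ is the closed upper half-plane. Thus Theorem 1(a) applies under (β).

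Under the hypotheses on the constraints made for sufficiency, (β) is forced by the multiplier rule itself.

PROPOSITION 2. *Let $G$ be a closed convex cone and assume* (i)–(iii) *of Theorem* 1(b). *If* (2) *holds for every linear objective $f\in X'$ that is minimized over $A$ at $\bar x$, then $H+G^+$ is closed.*

*Proof.* The derivation of (4) used only (i)–(iii). By (4), each $\varphi\in W^{++}$ is minimized over $A$ at $\bar x$, and so lies in $W$. Thus $W=W^{++}$, which is closed. □
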